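\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{abstraction}{Abstraction}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\Per}{\mathcal{P}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{How Much Attribution Does a Bidder Need?\\
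Joint Value Estimation and Bidding from Aggregate Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bidder in repeated first-price auctions whose value is a linear treatment effect on top of an arbitrary baseline, and who does not see the outcomes of individual auctions. She marks each auction with one of $m$ tags, and after every $n$ auctions she is told the total outcome under each tag. For $d$-dimensional contexts and a long enough horizon $T$, we show that the minimax regret is $\sqrt{\rho dT}$ up to logarithmic factors, where $\rho=n\min\{n,d\}$ if $m=1$ and $\rho=\min\{n/m,d\}$ if $2\le m\le n$. Thus the first bit of attribution divides the regret by $\sqrt n$ and leaves a leading term of at most $d\sqrt T$, however coarse the reports are. Further tags gain only logarithmic factors until there are $n/d$ of them. The upper bound is attained by an efficient algorithm whose tags ignore the contexts. Segmenting users by their contexts is provably worse: about $n/d$ segments are needed to match a single coin flip. The jump at the first bit is caused by the baseline outcome.
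\end{abstract}

\section{Introduction}

Much of display advertising is now sold through first-price auctions (FPAs), and a sizable literature asks how to learn to bid in them \cite{HZW,BFG,CCCFL}. Building on \cite{WNC}, Wen, Han and Zhou \cite{WHZ} brought causal inference into this literature. In their problem of joint value estimation and bidding (JVEB), an impression is worth the difference between the outcome with the ad and the \emph{baseline} outcome without it. This difference is linear in a $d$-dimensional context, while the baseline is unrestricted. When the highest other bids (HOBs) are i.i.d.\ and revealed, they obtain the minimax rate $\widetilde\Theta(\sqrt{dT})$.

Their model grants the bidder perfect \emph{attribution}. After each auction, even one that she lost, she learns what that particular user went on to buy. Advertisers often have much less. The example that closes \cite{WHZ}, weekly store visits, is offered there as a case of delay, but a weekly count also fails to say who came. Privacy-preserving measurement systems lie between these extremes, since they release totals over a limited number of groups of users (see \cite{JFM} for examples). We therefore ask how much attribution a bidder needs in order to learn a treatment effect while bidding. Two difficulties arise.
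\begin{itemize}
\item The baseline need not average out. It can move the total of $n$ outcomes by an amount of order $n$, whereas randomizing the auctions independently moves it by only $\sqrt n$.
\item One reported number must serve many auctions, whose contexts arrive one at a time and call for exploration in different directions. That number also mixes observations which the usual multi-stage analysis of linear bandits has to keep apart.
\end{itemize}

Our contributions are as follows.
\begin{itemize}
\item \textbf{A scale of attribution:} We let the bidder sort each period of $n$ auctions into $m$ groups and observe only the group totals. The case $m=1$ is a bare sales count, and $n=m=1$ is the model of \cite{WHZ}.
\item \textbf{Regret guarantees:} We determine the leading term of the minimax regret for every $n$ and $m$, up to logarithmic factors (Table~\ref{tab}). It drops by a factor $\sqrt n$ between $m=1$ and $m=2$, and then stays flat until $m\approx n/d$.
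\item \textbf{The role of the baseline:} A random A/B split is near-optimal among all ways of using two tags, while every fixed segmentation by context has regret $\Omega(\sqrt{ndT/m})$. Without a baseline, a single total already gives a leading term that is bounded in $n$.
\item \textbf{Algorithmic ideas:} The two halves of the split receive opposite bid perturbations, oriented by a random hyperplane. Each measurement is then rounded to one random bit. The law of this bit is essentially unaffected by the other auctions in the report, which restores the independence that aggregation destroys.
\end{itemize}

\subsection{Related Work}

\paragraph{Bidding with unknown values.} Values that are revealed upon winning are studied in \cite{WPR,CCCFL}. The closest work to ours is \cite{WHZ}, from which we take the causal model and the black-box treatment of HOB estimation. That model has since been carried over to second-price auctions \cite{WHHYZ} and to constrained bidding \cite{HWYZZ}. These papers vary what the bidder learns about the HOB, and they tie every observed outcome to its auction. Heymann and Sakhi \cite{HS} consider aggregated feedback in a different model, with second prices and values that depend on past wins.

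\paragraph{Aggregate feedback.} Anonymous sums of rewards appear in multi-armed bandits \cite{PASG,CGM} and in reinforcement learning \cite{EMM,CLRS}. For linear MDPs with $K$ episodes of length $n$, the bound of \cite{CLRS} is $\tO(\sqrt{d^5n^7K})$, and it needs the whole reward to be linear. None of these models lets the learner group the rewards. The choice of groups is studied in supervised learning, where groups curated from features or predictions outperform random ones \cite{CFKM,JFM}. Our conclusion differs because the bidder also chooses the treatments and faces a baseline. Offline estimation of an average effect from group totals is treated in \cite{Yu}. The separate cost of waiting for batched individual rewards is studied in \cite{batch}.

\paragraph{Bandits with a baseline.} Cancelling an arbitrary baseline by randomizing the action is the idea behind \cite{GTMK,KWS}. Viewing a whole period as one round of \cite{KWS} suggests the rate $d\sqrt{nT}$ for $m=1$. That approach requires known HOB distributions, advance knowledge of the period's contexts, and a search over exponentially many actions. We need none of these, and with one extra tag we remove the factor $\sqrt n$. Other borrowed tools are credited where they are used.

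\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The map $\clip$ is the projection of $\R$ onto $[-1,1]$. A centered variable $X$ is $V$-sub-Gaussian if $\E e^{\lambda X}\le e^{\lambda^2V/2}$ for all $\lambda$. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Logarithms are natural unless a base is shown. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides powers of $\log T$.

\subsection{Organization}
Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:alg} develops the algorithm and its regret bound, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:end} lists what remains open. The lemmas are proved in the appendices.

\section{Problem Formulation and Main Results}\label{sec:model}

\begin{table}[t]
\centering
\caption{Leading term of the minimax regret for $n\ge 2d$, up to logarithmic factors}\label{tab}
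\smallskip
\begin{tabular}{lcccc}
\toprule
Tags & $m=1$ & $2\le m\le n/d$ & $n/d\le m\le n$ & $m=n$ (full attribution)\\
\midrule
Regret & $d\sqrt{nT}$ & $d\sqrt T$ & $\sqrt{ndT/m}$ & $\sqrt{dT}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{JVEB with Aggregate Reports}

Fix integers $1\le m\le n$. The horizon $T=Kn\ge2$ is divided into consecutive \emph{periods} $\Per_1,\dots,\Per_K$ of $n$ auctions each. In auction $t$ the bidder sees a context $x_t\in\R^d$, bids $b_t\in[0,1]$, sees the HOB $M_t$, and picks a \emph{tag} $a_t\in[m]$. She wins and pays $b_t$ if $W_t=\ind[b_t\ge M_t]$ equals one. The outcome is
\[
Y_t=v_{t,0}+W_t(v_{t,1}-v_{t,0}),
\]
where $v_{t,1}$ and $v_{t,0}$ are the potential outcomes of winning and losing. The bidder does not observe $Y_t$. At the end of period $k$ she receives the \emph{report}
\[
Q_{k,j}=\sum_{t\in\Per_k:\ a_t=j}Y_t,\qquad j\in[m].
\]

\begin{assumption}[Linear treatment effect]\label{ass}
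The contexts are fixed in advance and satisfy $\|x_t\|_2\le1$. The triples $(v_{t,0},v_{t,1},M_t)\in[0,1]^3$ are independent over $t$, and
\[
\E[v_{t,1}-v_{t,0}\mid M_t]=\theta_*^\top x_t
\]
for an unknown $\theta_*$ with $\|\theta_*\|_2\le B$. The bound $B\in[1,T]$ is known.
\end{assumption}

The assumptions of \cite{WHZ} imply this one with $B=1$. The law of the baseline $v_{t,0}$ may change arbitrarily with $t$; it is periodic in their experiments. Let $G_t$ be the CDF of $M_t$. The regret of a policy $\pi$ on an instance is
\[
R(\pi)=\E\sum_{t=1}^T\reg_t(b_t),\qquad
\reg_t(b)=\max_{b'\in[0,1]}G_t(b')(\theta_*^\top x_t-b')-G_t(b)(\theta_*^\top x_t-b).
\]

\subsection{HOB Estimation}

Since the HOBs are revealed, their estimation can be delegated to an oracle.

\begin{abstraction}[Estimation oracle]\label{abs}
Before bidding at time $t$, the bidder receives a CDF $\hG_t$ that is a function of $x_1,\dots,x_t$ and $M_1,\dots,M_{t-1}$. We put $\delta_t=\|\hG_t-G_t\|_\infty$ and $\Delta=1+\sum_t\E\delta_t^2$. The bidder need not know these quantities.
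\end{abstraction}

For i.i.d.\ HOBs, the empirical CDF has $\Delta=O(\log T)$ by the Dvoretzky--Kiefer--Wolfowitz inequality. The full-information oracles of \cite{WHZ} also qualify, with $\Delta$ at most a constant times theirs.

\subsection{Main Results}

The cost of aggregation is captured by
\begin{equation}\label{eq:rho}
\rho=\begin{cases}n\min\{n,d\},&m=1,\\ \min\{n/m,\,d\},&2\le m\le n.\end{cases}
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass} and Abstraction~\ref{abs}, Algorithm~\ref{alg:master} has regret
\[
O\Big(\sqrt{\rho dT}\,\log^3T+nd\log^4T+\sqrt{\Delta T}\Big).
\]
Its tags are independent of the contexts, the HOBs and the earlier reports.
\end{theorem}

The algorithm spends $O(d^2\log T)$ time and two one-dimensional maximizations per auction, plus $O(d^3)$ time per period.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$. Put $\underline\rho=\rho$ if $m=1$, and $\underline\rho=\min\{n/m,\ d/\log(m+1)\}$ otherwise. There is a CDF $G$ with density at most $8$ such that the following hold, even if the HOBs are known to be i.i.d.\ from $G$ and independent of both potential outcomes.
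\begin{enumerate}
\item[(1)] If $T\ge\rho d^2$, every policy has regret $\Omega(\sqrt{\underline\rho\,dT})$ on some instance with $\|\theta_*\|_2\le1$.
\item[(2)] If $T\ge nd$, every policy has regret $\Omega(n\min\{d,B\sqrt d\})$ on some instance.
\end{enumerate}
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor}
Consider i.i.d.\ HOBs with a known or unknown law, and let $d\ge2$ and $T\ge\rho d^2$. If $T\ge n^2d/\rho$, the minimax regret is $\widetilde\Theta(\sqrt{\rho dT})$. If $B\ge\sqrt d$ and $T\ge nd$, it is $\widetilde\Theta(\sqrt{\rho dT}+nd)$.
\end{corollary}

Two further results explain the jump between $m=1$ and $m=2$. Call a tagging rule a \emph{fixed segmentation} if $a_t$ is a deterministic function of $(t,x_1,\dots,x_t)$. Reporting by region, device or hour is of this kind.

\begin{proposition}[Segments cannot replace a coin]\label{prop:segment}
Let $d\ge2$ and $T\ge nd^2/m$. Every policy that uses a fixed segmentation has worst-case regret $\Omega(\sqrt{ndT/m})$, however it randomizes its bids.
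\end{proposition}

\begin{proposition}[No baseline]\label{prop:zero}
If it is known that $v_{t,0}\equiv0$, then regret $\tO(d^{3/2}\sqrt T+nd+\sqrt{\Delta T})$ is achievable with $m=1$.
\end{proposition}

So the factor $\sqrt n$ in the first column of Table~\ref{tab} is absent from the classical model in which a lost auction yields nothing.

\section{Bidding from Aggregate Reports}\label{sec:alg}

We use the parameters
\begin{gather*}
J=\max\{1,\lfloor m/2\rfloor\},\qquad N=\lceil n/J\rceil,\qquad d_0=\min\{N,d\},\qquad
V=\begin{cases}4n^2,&m=1,\\4N,&m\ge2,\end{cases}\\
S=\lceil\log_2T\rceil,\qquad \iota=\log(2T^4),\qquad \beta=1+\sqrt{2\iota},\qquad \nu=\sqrt{2V\iota}.
\end{gather*}
Since $JN\le2n$ and $J\ge m/3$, they satisfy
\begin{equation}\label{eq:budget}
KJd_0V\le48\rho T.
\end{equation}
Each period is divided in advance into $J$ nonempty \emph{cells} of at most $N$ auctions.

\subsection{Two Candidate Bids}

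For $u\in[-1,1]$, let $\hb_t(u)$ be the smallest maximizer of $\hG_t(b)(u-b)$ over $b\in[0,1]$. Given a confidence interval $[u_t^-,u_t^+]\subseteq[-1,1]$ for the value, we only ever bid $b_t^-=\hb_t(u_t^-)$ or $b_t^+=\hb_t(u_t^+)$.

\begin{lemma}[Regret of the two bids]\label{lem:bracket}
The map $\hb_t$ is well defined and nondecreasing. If $\theta_*^\top x_t\in[u_t^-,u_t^+]$, then
\[
\reg_t(b_t^\pm)\le(u_t^+-u_t^-)\big(G_t(b_t^+)-G_t(b_t^-)\big)+8\delta_t.
\]
\end{lemma}

Call auction $t$ \emph{pivotal} if $C_t=\ind[b_t^-<M_t\le b_t^+]$ equals one. These auctions are the compliers of \cite{AIR}. By Lemma~\ref{lem:bracket}, the cost of not knowing the value can be charged to them. They are also the auctions in which the choice between the two bids changes the treatment.

\subsection{Cancelling the Baseline}

Each auction receives a uniform \emph{coin} $\tau_t\in\{\pm1\}$. If $m\ge2$, the coins are independent, each cell owns two tags, and the coin selects one of them. If $m=1$, all auctions of the period share one coin. In both cases the report determines, for each cell $c$, the contrast
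\[
D_c=2\sum_{t\in c}\tau_tY_t.
\]
Each auction also receives an \emph{orientation} $\chi_t\in\{-1,0,1\}$, chosen without looking at the period's coins. We bid $b_t^+$ if $\chi_t\tau_t=1$, and $b_t^-$ otherwise. Neither value of the coin marks a control group: on an oriented auction, one value raises the bid and the other lowers it. Put
\[
z_c=\sum_{t\in c}\chi_tC_tx_t.
\]

\begin{lemma}[Unbiased contrasts]\label{lem:contrast}
Fix the HOBs, candidate bids and orientations of a period. Draw the pairs $(v_{t,0},v_{t,1})$ independently from their laws given $M_t$, and independently of the coins. Then the variables $D_c-\theta_*^\top z_c$ are independent across cells, centered, and $V$-sub-Gaussian.
\end{lemma}

The second tag thus reduces the noise in a contrast from order $n$ to order $\sqrt n$. It remains to make $z_c$ long in the geometry of our uncertainty, without knowing the later contexts of the period. Random hyperplane rounding \cite{GW} does this online.

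\begin{lemma}[Random orientation]\label{lem:hyper}
Fix vectors $w_t\in\R^d$ indexed by one period, and let $g\sim\mathcal N(0,I_d)$. With probability at least $1/10$,
\[
\sum_c\Big\|\sum_{t\in c}\sign(g^\top w_t)\,w_t\Big\|_2^2\ \ge\ \frac{\big(\sum_t\|w_t\|_2\big)^2}{126\,Jd_0}.
\]
\end{lemma}

\subsection{Dependence between Stages and the Base Algorithm}

Confidence bounds that hold for adaptive designs cost an extra factor $\sqrt d$. The standard remedy \cite{Auer,CLRS11}, also used in \cite{WHZ}, keeps one regression for each accuracy $2^{-s}$. It arranges that the design of stage $s$ depends only on the observations of lower stages.

Aggregation breaks this arrangement. When $m\le2$ there is no spare tag under which to set auctions aside, so a contrast for stage $s$ contains the outcomes of auctions handled by higher stages. Its noise then depends on higher-stage estimates, while the higher-stage designs depend on that noise.

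The \emph{mean} of the contrast is unaffected by these other auctions, and the law of a $\pm1$ variable is determined by its mean. We therefore round each contrast to one random bit and then forget the report and the coins. Such rounding was used in \cite{AG} to reduce bounded rewards to Bernoulli rewards; here its purpose is to remove a dependence. To keep the added variance small, we round the residual at a scale that grows with its uncertainty, in the spirit of the weights in \cite{HZZG}.

\begin{algorithm}[ht]
\caption{Base algorithm (one-bit regression update)}\label{alg:base}
\textbf{Input:} a pair $(A,\hth)$, and $(z_c,D_c)$ for the cells of one period.\\
\For{each cell $c$}{
Set $\Lambda_c\gets\nu+\beta\|z_c\|_{A^{-1}}$ and $y_c\gets z_c/\Lambda_c$.\\
Independently draw a bit $\omega_c\in\{\pm1\}$ with mean $\clip\big((D_c-\hth^\top z_c)/\Lambda_c\big)$.
}
Set $A\gets A+\sum_cy_cy_c^\top$, and then $\hth\gets\hth+A^{-1}\sum_cy_c\omega_c$.
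\end{algorithm}

\begin{lemma}[Law of the bits]\label{lem:round}
In the setting of Lemma~\ref{lem:contrast}, fix $(A,\hth)$. The bits $\omega_c$ are independent. If $|z_c^\top(\theta_*-\hth)|\le\beta\|z_c\|_{A^{-1}}$, then
\[
|y_c^\top(\theta_*-\hth)|\le1\qquad\text{and}\qquad\big|\E\omega_c-y_c^\top(\theta_*-\hth)\big|\le T^{-4}.
\]
\end{lemma}

\subsection{Master Algorithm}

Algorithm~\ref{alg:master} assigns each auction to the first stage that is still uncertain about it, and takes the confidence interval from the stage before. In each period one stage, drawn at random, is measured.

\begin{algorithm}[ht]
\caption{Master algorithm for aggregate reports}\label{alg:master}
\textbf{Initialize:} $A_s\gets B^{-2}I$ and $\hth_s\gets0$ for $s\in[S]$, and $\hth_0\gets0$.\\
\For{$k=1$ \KwTo $K$}{
Draw a stage $\sigma_k$ uniformly from $[S]$, a vector $g_k\sim\mathcal N(0,I_d)$, and the coins of the period.\\
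\For{$t\in\Per_k$}{
Let $s_t$ be the least $s\in[S]$ with $\beta\|x_t\|_{A_s^{-1}}>2^{-s}$, or $S+1$ if there is none.\\
Set $u_t^\pm\gets\clip(\hth_{s_t-1}^\top x_t\pm2^{1-s_t})$ and $b_t^\pm\gets\hb_t(u_t^\pm)$.\\
Set $\chi_t\gets\ind[s_t=\sigma_k]\sign(g_k^\top A_{\sigma_k}^{-1/2}x_t)$.\\
Bid $b_t^+$ if $\chi_t\tau_t=1$, and $b_t^-$ otherwise. Observe $M_t$ and compute $C_t$.\\
If $m\ge2$, attach the tag determined by the cell and the coin.
}
Receive the report and update $(A_{\sigma_k},\hth_{\sigma_k})$ by Algorithm~\ref{alg:base}.
}
\end{algorithm}

Write $(A_{k,s},\hth_{k,s})$ for the state of stage $s$ at the start of period $k$.

\begin{lemma}[Confidence bounds]\label{lem:conf}
With probability at least $1-2T^{-2}$, for all $k\in[K]$, $s\in[S]$ and $t\in\Per_k$,
\[
|x_t^\top(\hth_{k,s}-\theta_*)|\le\beta\|x_t\|_{A_{k,s}^{-1}}.
\]
\end{lemma}

\subsection{Regret Upper Bound}

The regret charged to stage $s$ in period $k$ is proportional to
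\[
L_{k,s}=2^{-s}\sum_{t\in\Per_k}\ind[s_t=s]\,C_t.
\]

\begin{lemma}[Potential bound]\label{lem:potential}
For every $s\in[S]$, we have $\E\sum_kL_{k,s}=O(\sqrt{\rho dT}\log^2T+nd\log^3T)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Note that $|\theta_*^\top x_t|\le1$, because the outcomes lie in $[0,1]$. On the event of Lemma~\ref{lem:conf} we have $\theta_*^\top x_t\in[u_t^-,u_t^+]$ for all $t$. Indeed, the interval is $[-1,1]$ if $s_t=1$, and otherwise stage $s_t-1$ has error at most $2^{1-s_t}$ at $x_t$. Off this event we use $\reg_t\le3$. Lemma~\ref{lem:bracket} gives
\[
R(\pi)\le\sum_t\E\Big[2^{2-s_t}\big(G_t(b_t^+)-G_t(b_t^-)\big)\Big]+8\sum_t\E\delta_t+\frac6T.
\]
The triple $(s_t,b_t^-,b_t^+)$ is independent of $M_t$, so the $t$-th expectation in the first sum equals $\E[2^{2-s_t}C_t]$. Auctions with $s_t=S+1$ contribute at most $2$ in total. Also $\sum_t\E\delta_t\le\sqrt{\Delta T}$ by Cauchy--Schwarz. Hence
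\[
R(\pi)\le4\sum_{s=1}^S\E\sum_{k=1}^KL_{k,s}+8\sqrt{\Delta T}+5,
\]
and Lemma~\ref{lem:potential} completes the proof.
\end{proof}

\begin{remark}[Noisy reports]
Suppose the platform adds independent centered Gaussian noise of variance at most $n/m$ to each total, as it might for privacy. This adds an independent Gaussian of variance at most $8N\le2V$ to each contrast. Lemma~\ref{lem:contrast} then holds with $3V$ in place of $V$, and so Theorem~\ref{thm:upper} holds after the same change in $\nu$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Hard Instances}

As in \cite{WHZ}, we use a market in which two different bids are optimal for one value. Let the HOBs be i.i.d.\ with CDF
\[
G(b)=\tfrac83b\ \text{ on }[0,\tfrac18],\qquad G(b)=\frac1{4-8b}\ \text{ on }[\tfrac18,\tfrac38],\qquad G(b)=1\ \text{ on }[\tfrac38,1].
\]
Its density is at most $8$. We have $G(b)(\frac12-b)\le\frac18$ for all $b$, with equality at $b=\frac18$ and $b=\frac38$, where $G$ equals $\frac13$ and $1$. If the value is $\frac12+u$, the best payoff is therefore at least $\frac18+\max\{u/3,u\}$, while the bid $b$ earns at most $\frac18+G(b)u$. Thus
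\begin{equation}\label{eq:kink}
\reg_t(b)\ge\tfrac13|u|+\big(\tfrac23-G(b)\big)u.
\end{equation}

Let $p=d-1$, and draw $\xi,\phi_1,\dots,\phi_T$ independently and uniformly from $\{\pm1\}^p$. For $0<\varepsilon\le1/(4\sqrt p)$, set
\[
x_t=\tfrac1{\sqrt2}\big(1,\phi_t/\sqrt p\big),\qquad
\theta_*=\tfrac1{\sqrt2}(1,2\varepsilon\xi),\qquad
v_{t,1}=v_{t,0}+\theta_*^\top x_t.
\]
Then $\|\theta_*\|_2\le1$, and $\theta_*^\top x_t=\frac12+u_t$ with $u_t=\varepsilon\xi^\top\phi_t/\sqrt p\in[-\frac14,\frac14]$. The baselines are built from independent draws with density $f(y)=8\sin^2(4\pi y)$ on $[0,\frac14]$, in one of two ways.
\begin{itemize}
\item \emph{Independent baselines} ($\alpha=1$). Each auction has its own draw.
\item \emph{Shared baselines} ($\alpha=2$). This option is available against a fixed segmentation, and in particular when $m=1$. Auctions with the same period and tag share one draw. These draws can be made before the game starts, so each realization is an instance with deterministic baselines.
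\end{itemize}
Both constructions are mixtures of instances satisfying Assumption~\ref{ass}. With $E_{k,j}=\{t\in\Per_k:a_t=j\}$, the information in report $k$ is controlled by
\[
Z_k=\sum_{j:\ E_{k,j}\ne\emptyset}|E_{k,j}|^{-\alpha}\Big\|\sum_{t\in E_{k,j}}W_t\phi_t\Big\|_2^2.
\]

\begin{lemma}[From information to regret]\label{lem:info}
Let $\varrho>0$ and $T\ge\varrho d^2$. Suppose a policy satisfies $\E Z_k\le10np/\varrho$ for all $k$ and all admissible $\varepsilon$. Then for some $\varepsilon$ its average regret is $\Omega(\sqrt{\varrho dT})$.
\end{lemma}

The next lemma says that a period's contexts cannot be sorted into a few well-aligned groups, even with hindsight. Bounds of this type also drive lower bounds for estimation under communication constraints \cite{HOW}.

\begin{lemma}[No good grouping]\label{lem:subset}
With the maximum taken over disjoint $F_1,\dots,F_m\subseteq\Per_k$,
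\[
\E\max\sum_{j:\ F_j\neq\emptyset}\frac1{|F_j|}\Big\|\sum_{t\in F_j}\phi_t\Big\|_2^2\le4n\log(m+1)+2mp.
\]
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:segment}}

We verify the hypothesis of Lemma~\ref{lem:info} in three cases. In the first two, we apply Lemma~\ref{lem:subset} to $F_j=\{t\in E_{k,j}:W_t=1\}$ and use $p\ge d/2$.
\begin{itemize}
\item For $m\ge2$, independent baselines give $\E Z_k\le4n\log(m+1)+2mp\le10np/\underline\rho$. Note that $\underline\rho\le\rho$.
\item For $m=1$, shared baselines give $\E Z_k\le(4n\log2+2p)/n\le8np/\rho$.
\item For a fixed segmentation, shared baselines and the triangle inequality give $Z_k\le mp$, so we may take $\varrho=n/m$.
\end{itemize}
This proves part (1) of the theorem and the proposition.

For part (2) we spend one new coordinate per period, as is usual for batched bandits \cite{batch}. Take $\theta_*$ as above, now with $\varepsilon=\frac14\min\{1,B/\sqrt p\}$, so that $\|\theta_*\|_2^2\le\frac12+B^2/8\le B^2$. Let $v_{t,0}=0$ and $v_{t,1}=\theta_*^\top x_t$. In period $k$, let $x_t=(1,e_{\min\{k,p\}})/\sqrt2$, where $e_i$ is the $i$-th basis vector of $\R^p$. For $k\le p$, the value is $\frac12+\varepsilon\xi_k$ and the bids of period $k$ are independent of $\xi_k$. By \eqref{eq:kink}, the average regret is at least $np\varepsilon/3$. \qed

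\section{Conclusion and Future Directions}\label{sec:end}

To learn a treatment effect while bidding, it suffices to see two totals per period from a random split. Apart from logarithms and the cost of waiting, this loses at most a factor $\sqrt d$ against full attribution, and doing substantially better requires groups of fewer than about $d$ auctions on average.

Several points remain open. Our bounds differ by logarithmic factors, and for $B=1$ they place the cost of waiting only between $n\sqrt d$ and $nd$. We do not know the best power of $d$ in Proposition~\ref{prop:zero}. Finally, we used the revealed HOBs to recognize pivotal auctions. With win-loss feedback and an unknown HOB distribution, the vectors $z_c$ would themselves have to be estimated.

\begin{thebibliography}{99}\small
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
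\bibitem{AG} S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.
\bibitem{AIR} J. Angrist, G. Imbens and D. Rubin. Identification of causal effects using instrumental variables. JASA, 1996.
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{BFG} A. Badanidiyuru, Z. Feng and G. Guruganesh. Learning to bid in contextual first price auctions. arXiv:2109.03173.
\bibitem{CLRS} A. Cassel, H. Luo, A. Rosenberg and D. Sotnikov. Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML, 2024.
\bibitem{CCCFL} N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. The role of transparency in repeated first-price auctions with unknown valuations. STOC, 2024.
\bibitem{CGM} N. Cesa-Bianchi, C. Gentile and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. COLT, 2018.
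\bibitem{CFKM} L. Chen, G. Fu, A. Karbasi and V. Mirrokni. Learning from aggregated data: curated bags versus random bags. arXiv:2305.09557.
\bibitem{CLRS11} W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
\bibitem{EMM} Y. Efroni, N. Merlis and S. Mannor. Reinforcement learning with trajectory feedback. AAAI, 2021.
\bibitem{FHQR} D. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
\bibitem{GW} M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.
\bibitem{GTMK} K. Greenewald, A. Tewari, S. Murphy and P. Klasnja. Action centered contextual bandits. NeurIPS, 2017.
\bibitem{HOW} Y. Han, A. \"Ozg\"ur and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. COLT, 2018.
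\bibitem{batch} Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
\bibitem{HZW} Y. Han, Z. Zhou and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.
\bibitem{HZZG} J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
\bibitem{HS} B. Heymann and O. Sakhi. Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133.
\bibitem{HWYZZ} Z. Hu, Y. Wen, Y. Yao, J. Zhang and Z. Zhou. Learning to bid with unknown private values in budget-constrained first-price auctions. arXiv:2605.09448.
\bibitem{JFM} A. Javanmard, M. Fahrbach and V. Mirrokni. PriorBoost: an adaptive algorithm for learning from aggregate responses. arXiv:2402.04987.
\bibitem{Jay} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
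\bibitem{KWS} A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.
\bibitem{PASG} C. Pike-Burke, S. Agrawal, C. Szepesv\'ari and S. Gr\"unew\"alder. Bandits with delayed, aggregated anonymous feedback. ICML, 2018.
\bibitem{Stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control, 1959.
\bibitem{WNC} C. Waisman, H. Nair and C. Carrion. Online causal inference for advertising in real-time bidding auctions. Marketing Science, 2024.
\bibitem{WPR} J. Weed, V. Perchet and P. Rigollet. Online learning in repeated auctions. COLT, 2016.
\bibitem{WHZ} Y. Wen, Y. Han and Z. Zhou. Joint value estimation and bidding in repeated first-price auctions. arXiv:2502.17292.
\bibitem{WHHYZ} Y. Wen, Z. Hu, Y. Han, Y. Yao and Z. Zhou. The (marginal) value of a search ad: an online causal framework for repeated second-price auctions. arXiv:2605.01756.
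\bibitem{Yu} S. Yu et al. Global average treatment effects for individualized randomization experiments with aggregate data. arXiv:2605.26532.
\end{thebibliography}

\appendix

\section{Proofs of Main Lemmas}

\subsection{Proof of Lemma~\ref{lem:bracket}}

We drop the index $t$. If $u\le0$, the bid $0$ maximizes $\hG(b)(u-b)$. If $u>0$, this function is nonnegative and upper semicontinuous on $[0,u]$ and nonpositive elsewhere. So a smallest maximizer exists in both cases.

Let $u<u'$, $b=\hb(u)$ and $b'=\hb(u')$. Adding the two optimality inequalities gives $\hG(b')\ge\hG(b)$. If $b'<b$, then $\hG(b')=\hG(b)$, so $b'$ would be a smaller maximizer at $u$. Hence $b\le b'$.

Put $v=\theta_*^\top x$ and $\widehat r(b)=\hG(b)(v-b)$. For $u\in\{u^-,u^+\}$, the optimality of $\hb(u)$ at $u$ and monotonicity give
\[
\widehat r(\hb(v))-\widehat r(\hb(u))\le(v-u)\big(\hG(\hb(v))-\hG(\hb(u))\big)\le(u^+-u^-)\big(\hG(b^+)-\hG(b^-)\big).
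\]
Since $|v-b|\le2$, the left side is at least $\reg(\hb(u))-4\delta$. Since $u^+-u^-\le2$, replacing $\hG$ by $G$ on the right costs at most $4\delta$. \qed

\subsection{Proofs of Lemmas~\ref{lem:contrast} and~\ref{lem:round}}

Let $Y_t^-$ be the outcome under the bid $b_t^-$, which does not depend on the coins. Then
\[
Y_t=Y_t^-+\ind[\chi_t\tau_t=1]\,C_t\,(v_{t,1}-v_{t,0}).
\]
We have $\E\tau_t=0$ and $\E\big[2\tau_t\ind[\chi_t\tau_t=1]\big]=\chi_t$, so $\E D_c=\theta_*^\top z_c$. If $m\ge2$, the terms $2\tau_tY_t\in[-2,2]$ are independent. If $m=1$, there is one cell and $D_c\in[-2n,2n]$. Hoeffding's lemma now gives Lemma~\ref{lem:contrast}.

The bits inherit the independence of the contrasts. Under the hypothesis of Lemma~\ref{lem:round}, $|z_c^\top(\theta_*-\hth)|\le\Lambda_c-\nu$, which gives the first inequality. It also shows that clipping changes $(D_c-\hth^\top z_c)/\Lambda_c$ by at most $(|D_c-\theta_*^\top z_c|-\nu)_+/\nu$. The mean of this quantity is at most
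\[
\frac1\nu\int_\nu^\infty2e^{-y^2/(2V)}\,dy\le\frac{2V}{\nu^2}e^{-\iota}\le T^{-4}.
\]
Without clipping, the mean of $\omega_c$ would be exactly $y_c^\top(\theta_*-\hth)$. \qed

\subsection{Proof of Lemma~\ref{lem:hyper}}

Let $U=\sum_t\|w_t\|_2$, which we may assume positive, and let $X=\sum_t|g^\top w_t|$. Then $\E X=\sqrt{2/\pi}\,U$, and $\E X^2\le U^2$ by Minkowski's inequality. By the Paley--Zygmund inequality, $X\ge U/\sqrt{2\pi}$ with probability at least $1/(2\pi)$.

Let $\Pi_c$ be the orthogonal projection onto the span of $\{w_t:t\in c\}$, whose rank is at most $d_0$. By Markov's inequality, $\sum_c\|\Pi_cg\|_2^2\le20Jd_0$ with probability at least $19/20$. Both events hold with probability at least $\frac1{2\pi}-\frac1{20}>\frac1{10}$. On their intersection, the vectors $\bar w_c=\sum_{t\in c}\sign(g^\top w_t)w_t$ satisfy
\[
\frac{U^2}{2\pi}\le X^2=\Big(\sum_c(\Pi_cg)^\top\bar w_c\Big)^2\le20Jd_0\sum_c\|\bar w_c\|_2^2.
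\]
Finally, $40\pi<126$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

Condition throughout on all HOBs and all pairs $(\sigma_k,g_k)$. This fixes every $\hG_t$. Say that a cell of period $k$, and its bit, belong to stage $\sigma_k$. The state at the start of period $k$ is now a function of the bits of earlier periods. So are the quantities $s_t,b_t^\pm,\chi_t,C_t,z_c,y_c$ of period $k$. Given the earlier bits, the potential outcomes and coins of period $k$ have the law assumed in Lemma~\ref{lem:contrast}.

\paragraph{Step 1: triangular structure.} As functions of the earlier bits,
\begin{enumerate}
\item[(i)] $A_{k,s}$ depends only on bits of stages less than $s$, and so do the vectors $z_c,y_c$ of period $k$ when $\sigma_k=s$;
\item[(ii)] $\hth_{k,s}$ depends only on bits of stages at most $s$.
\end{enumerate}
Both follow by induction on $k$. The event $\{s_t=s\}$ is determined by $A_{k,1},\dots,A_{k,s}$. On this event, $b_t^\pm$ and $C_t$ are determined by $\hth_{k,s-1}$. When $\sigma_k=s$, only such auctions enter $z_c$, and their orientations and the scale $\Lambda_c$ further involve only $A_{k,s}$. The update in Algorithm~\ref{alg:base} therefore preserves (i) and (ii).

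\paragraph{Step 2: an ideal process.} Consider the process with the same update rules in which, given the earlier bits, the bits of period $k$ are independent with means
\[
\mu_c=\clip\big(y_c^\top(\theta_*-\hth_{k,\sigma_k})\big).
\]
The joint mass function of all bits is $\prod_c(1+\omega_c\mu_c)/2$. Reorder the cells, first by stage and then by time. By Step 1, each $\mu_c$ depends only on bits that precede $c$ in the new order. Summing out the bits from last to first shows that $\mu_c$ is also the conditional mean of $\omega_c$ given its predecessors in the new order.

Fix $s$, and condition on all bits of lower stages, over the whole horizon. The matrices $A_{k,s}$ and the vectors $z_c,y_c$ of stage $s$ become deterministic. The variables $\eta_c=\omega_c-\mu_c$ of stage $s$ are martingale differences, each conditionally supported in an interval of length $2$. Let $\zeta_{k,s}=\sum y_c\eta_c$, summed over the stage-$s$ cells before period $k$. For a deterministic $w$, the sum of $(w^\top A_{k,s}^{-1}y_c)^2$ over these cells is at most $\|w\|_{A_{k,s}^{-1}}^2$. The Azuma--Hoeffding inequality thus gives
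\begin{equation}\label{eq:azuma}
|w^\top A_{k,s}^{-1}\zeta_{k,s}|\le\sqrt{2\iota}\,\|w\|_{A_{k,s}^{-1}}
\end{equation}
with probability at least $1-T^{-4}$. Call $w$ a \emph{test vector} for $(k,s)$ if $w=x_t$ with $t\in\Per_k$, or if $\sigma_k=s$ and $w=z_c$ for a cell of period $k$. There are at most $(S+1)T\le T^2$ tests in all. With probability at least $1-T^{-2}$, they all satisfy \eqref{eq:azuma}.

On this event we prove by induction on $k$ that
\begin{equation}\label{eq:identity}
A_{k,s}(\hth_{k,s}-\theta_*)=\zeta_{k,s}-B^{-2}\theta_*.
\end{equation}
This is clear for $k=1$. Suppose it holds for $k$. Since $\|B^{-2}\theta_*\|_{A_{k,s}^{-1}}\le1$, \eqref{eq:azuma} gives
\begin{equation}\label{eq:test}
|w^\top(\hth_{k,s}-\theta_*)|\le\beta\|w\|_{A_{k,s}^{-1}}\quad\text{for every test vector $w$ for $(k,s)$.}
\end{equation}
If $\sigma_k\ne s$, nothing changes at stage $s$. If $\sigma_k=s$, then \eqref{eq:test} with $w=z_c$ shows that no $\mu_c$ of period $k$ is clipped. The update then gives
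\[
A_{k+1,s}(\hth_{k+1,s}-\theta_*)=A_{k,s}(\hth_{k,s}-\theta_*)+\sum_cy_c(\omega_c-\mu_c),
\]
which is \eqref{eq:identity} for $k+1$. So the ideal process satisfies \eqref{eq:test} for all $(k,s)$ with probability at least $1-T^{-2}$.

\paragraph{Step 3: coupling.} Run the real and ideal bit processes together, in the original time order. As long as their histories agree, couple the bits of the next period maximally, cell by cell. If the common history satisfies \eqref{eq:test} for that period, then by Lemma~\ref{lem:round} each pair of bits differs with probability at most $T^{-4}$. There are at most $T$ cells. Hence the real process satisfies \eqref{eq:test} throughout with probability at least $1-T^{-2}-T^{-3}$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Fix $s$. Put $\kappa^2=Jd_0\nu^2$ and $\psi_k=\min\{1,L_{k,s}^2/\kappa^2\}$. Condition on all HOBs and on everything before period $k$. This fixes $A=A_{k,s}$ and the vectors
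\[
w_t=\ind[s_t=s]\,C_t\,A^{-1/2}x_t,\qquad t\in\Per_k,
\]
and leaves the law of $(\sigma_k,g_k)$ unchanged. By the definition of $s_t$, we have $\sum_t\|w_t\|_2\ge L_{k,s}/\beta$. If $\sigma_k=s$, then $A^{-1/2}z_c=\sum_{t\in c}\sign(g_k^\top w_t)w_t$. By Lemma~\ref{lem:hyper}, with probability at least $1/(10S)$ we have $\sigma_k=s$ and
\[
\sum_c\|z_c\|_{A^{-1}}^2\ge\frac{L_{k,s}^2}{126\beta^2Jd_0}.
\]
The definition of $\Lambda_c$ gives $\|y_c\|_{A^{-1}}^2\ge\frac14\min\{\|z_c\|_{A^{-1}}^2/\nu^2,\ \beta^{-2}\}$. On the same event, it follows that $\sum_c\|y_c\|_{A^{-1}}^2\ge\psi_k/(504\beta^2)$, and therefore
\[
\log\frac{\det A_{k+1,s}}{\det A_{k,s}}\ge\log\Big(1+\sum_c\|y_c\|_{A^{-1}}^2\Big)\ge\frac{\psi_k}{1008\beta^2}.
\]
The determinant never decreases. Since $\|y_c\|_2\le|c|$, its logarithm grows by at most $d\log(1+B^2T^2)$ over the horizon. Taking expectations and summing over $k$,
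\[
\E\sum_k\psi_k\le\Gamma:=10080\,S\beta^2d\log(1+B^2T^2)=O(d\log^3T).
\]
Because $L_{k,s}\le n$, we have $L_{k,s}\le n\psi_k+\kappa\sqrt{\psi_k}$. Cauchy--Schwarz now gives $\E\sum_kL_{k,s}\le n\Gamma+\sqrt{K\kappa^2\Gamma}$. By \eqref{eq:budget}, $K\kappa^2\le96\iota\rho T$. \qed

\subsection{Proof of Proposition~\ref{prop:zero}}

Let $X_k=\sum_{t\in\Per_k}W_tx_t$. Given the HOBs, the past and the bids of period $k$, the variable $Q_{k,1}-\theta_*^\top X_k$ is centered and $n$-sub-Gaussian. Put
\[
A_k=B^{-2}I+\frac1n\sum_{j<k}X_jX_j^\top,\qquad\hth_k=\frac1nA_k^{-1}\sum_{j<k}X_jQ_{j,1}.
\]
By Lemma~\ref{lem:self}, with probability at least $1-T^{-2}$ we have $\|\hth_k-\theta_*\|_{A_k}\le\bar\beta$ for all $k$, where $\bar\beta=1+\sqrt{4\log T+d\log(1+B^2T)}$.

Bid as in Section~\ref{sec:alg}, with one shared coin, the endpoints $u_t^\pm=\clip(\hth_k^\top x_t\pm\bar\beta\|x_t\|_{A_k^{-1}})$, and $\chi_t=\sign(g_k^\top A_k^{-1/2}x_t)$. Let $U_k=\sum_{t\in\Per_k}C_t\|x_t\|_{A_k^{-1}}$. As in the proof of Theorem~\ref{thm:upper}, the regret is at most
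\[
2\,\E\sum_k\min\{n,\bar\beta U_k\}+8\sqrt{\Delta T}+2.
\]
The two values of the coin lead to vectors $X_k$ that differ by $z_c$. By Lemma~\ref{lem:hyper} and the triangle inequality, $\|X_k\|_{A_k^{-1}}^2\ge U_k^2/(504d_0)$ with conditional probability at least $1/20$. For $\psi_k=\min\{1,U_k^2/(nd_0)\}$, the determinant argument above gives $\E\sum_k\psi_k=O(d\log T)$. Finally, $\min\{n,\bar\beta U_k\}\le n\psi_k+\bar\beta\sqrt{nd_0\psi_k}$, whose expected sum is $\tO(nd+d\sqrt{d_0T})$. \qed

\section{Proofs of the Lower Bound Lemmas}

\subsection{Proof of Lemma~\ref{lem:info}}

Let $\mathcal X$ consist of all contexts, all HOBs and the policy's random seed. Given $\mathcal X$ and the earlier reports, the bids, wins and tags of period $k$ are fixed. For each $\xi$, the totals of the nonempty groups are then independent. The $j$-th total is $\sum_{t\in E_{k,j}}W_t(\frac12+u_t)$ plus the sum of the group's baselines.

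The density $f$ has Fisher information $64\pi^2$. The sum of the group's baselines therefore has Fisher information at most $64\pi^2|E_{k,j}|^{-\alpha}$, by Lemma~\ref{lem:fisher} if $\alpha=1$ and by scaling if $\alpha=2$. Flipping $\xi_i$ shifts the total by $\pm2\varepsilon p^{-1/2}\sum_{t\in E_{k,j}}W_t\phi_{t,i}$. Let $H_{k,i}^2$ be the squared Hellinger distance between the conditional laws of report $k$ before and after this flip. By Lemma~\ref{lem:fisher} and the subadditivity of $H^2$ over product measures,
\begin{equation}\label{eq:hell}
\sum_{i=1}^pH_{k,i}^2\le\frac{64\pi^2\varepsilon^2}{p}Z_k.
\end{equation}

Let $\ell_i^2$, with $\ell_i\ge0$, be the likelihood of all reports under the flipped parameter divided by their likelihood under the true one. Given $\mathcal X$, all reports and the other coordinates of $\xi$, the squared posterior mean of $\xi_i$ is
\[
\Big(\frac{1-\ell_i^2}{1+\ell_i^2}\Big)^2\le2(1-\ell_i)^2.
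\]
Let $\bar\xi_k$ be the posterior mean of $\xi$ given $\mathcal X$ and the reports before period $k$. Jensen's inequality, Lemma~\ref{lem:chain} and \eqref{eq:hell} give
\[
\E\|\bar\xi_k\|_2^2\le20\sum_{k'=1}^K\sum_{i=1}^p\E H_{k',i}^2\le12800\pi^2\,\frac{\varepsilon^2T}{\varrho}.
\]
Choose $\varepsilon=10^{-4}\sqrt{\varrho p/T}$, which is admissible since $T\ge\varrho d^2$. Then $\E\|\bar\xi_k\|_2^2\le p/64$.

Fix $t\in\Per_k$. The vector $\bar\xi_k$ is a function of the seed and the data of earlier periods only, so it is independent of $\phi_t$. Hence $\E|\bar\xi_k^\top\phi_t|\le\sqrt p/8$. Also $\E u_t^2=\varepsilon^2$ and $\E u_t^4\le3\varepsilon^4$, so $\E|u_t|\ge\varepsilon/\sqrt3$ by H\"older's inequality. The bid $b_t$ is determined by $\mathcal X$ and the earlier reports, and $|\frac23-G|\le\frac23$. By \eqref{eq:kink},
\[
\E\reg_t(b_t)\ge\frac13\E|u_t|-\frac{2\varepsilon}{3\sqrt p}\E|\bar\xi_k^\top\phi_t|\ge\frac\varepsilon3\Big(\frac1{\sqrt3}-\frac14\Big)\ge\frac\varepsilon{10}.
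\]
Summing over $t$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:subset}}

If $X$ is $1$-sub-Gaussian and $g$ is an independent standard normal, then
\[
\E e^{X^2/4}=\E e^{gX/\sqrt2}\le\E e^{g^2/4}=\sqrt2.
\]
For fixed disjoint sets, the quantity $\Psi$ being maximized is a sum of at most $mp$ squares of independent $1$-sub-Gaussian variables. Hence $\E e^{\Psi/4}\le2^{mp/2}$. There are $(m+1)^n$ choices of sets. By Jensen's inequality, $\frac14\E\max\Psi\le n\log(m+1)+\frac{mp}2\log2$. \qed

\section{Auxiliary Lemmata}

\begin{lemma}[{\cite[Theorem 2]{APS}}]\label{lem:self}
Suppose the responses are $\theta_*^\top w_k+\eta_k$, where $w_k$ is predictable and $\eta_k$ is conditionally centered and $1$-sub-Gaussian. Let $A_k=\lambda I+\sum_{j<k}w_jw_j^\top$, and let $\hth_k$ be the corresponding ridge estimator. With probability at least $1-\delta$, for all $k$,
\[
\|\hth_k-\theta_*\|_{A_k}\le\sqrt\lambda\,\|\theta_*\|_2+\sqrt{2\log(1/\delta)+\log\det(A_k/\lambda)}.
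\]
\end{lemma}

\begin{lemma}[Fisher information]\label{lem:fisher}
For a real variable $X$ with density $h$, let $\mathcal I(X)=4\int((\sqrt h)')^2$. The laws of $X$ and $X+a$ satisfy $H^2\le a^2\mathcal I(X)/4$. If $X$ and $X'$ are independent, then $1/\mathcal I(X+X')\ge1/\mathcal I(X)+1/\mathcal I(X')$.
\end{lemma}

The first claim is the bound $\|\sqrt h(\cdot-a)-\sqrt h\|_{L^2}\le|a|\,\|(\sqrt h)'\|_{L^2}$. The second is Stam's inequality \cite{Stam}. Our last lemma is a form of the Hellinger chain rule of \cite{Jay,FHQR}, and we include a proof.

\begin{lemma}[Hellinger chain rule]\label{lem:chain}
Let $P$ and $P'$ be laws of a sequence of $K$ observations, with conditional densities $p_k$ and $p_k'$ given the past. Let $H_k^2=H^2(p_k,p_k')$ and $X_k=\prod_{j\le k}\sqrt{p_j'/p_j}$. Then
\[
\E_P(1-X_K)^2\le10\,\E_P\sum_kH_k^2.
\]
\end{lemma}
\begin{proof}
Under $P$, the process $X_k^2$ is a supermartingale, and $X_k$ has conditional mean $X_{k-1}(1-H_k^2/2)$. Let $\tau$ be the first $k$ with $X_k>2$, or $K$ if there is none. Since $\E X_\tau^2\le1$,
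\[
\E(1-X_\tau)^2\le2(1-\E X_\tau)=\E\sum_{k\le\tau}X_{k-1}H_k^2\le2\,\E\sum_kH_k^2.
\]
On $\{\tau<K\}$ we have $X_\tau>2$. There, the conditional mean of $(1-X_K)^2$ at time $\tau$ is at most $1+X_\tau^2\le5(1-X_\tau)^2$. Hence $\E(1-X_K)^2\le5\,\E(1-X_\tau)^2$.
\end{proof}

\end{document}
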